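\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Bounding Bias in Private Data Gathering via a Single Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm uses the rewards it has seen to decide which rewards to
collect next, and this biases its sample means. Neel and Roth proved that
under $(\epsilon,\delta)$-differential privacy, the bias at an arm of mean
$\mu$ is at most $(e^\epsilon-1+T\delta)\mu$ over $T$ rounds. We give a
simpler proof, directly from the definition of privacy. Pick one of the
gathered rewards at random, and consider its density relative to the true
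reward distribution. Privacy makes this density nearly constant, and a nearly
constant density is nearly $1$. This bounds the bias in both directions at
once, with no auxiliary lemma and no second sample. The same density also
improves the factor $\mu$ to $\mu(1-\mu)$.
\end{abstract}

\section{Introduction}
In a sequential experiment, such as an online comparison of advertisements or
an adaptive clinical trial, early outcomes determine how often each option is
tried. An option that starts badly may be abandoned before its average has had
time to recover. The resulting sample means are biased, and Nie et
al.~\cite{NTTZ} showed that for many standard bandit algorithms they are too
small in expectation.

Neel and Roth~\cite{NR} found that differential privacy limits this effect.
Their main theorem (Theorem~2 of the arXiv version) bounds the bias of every
sample mean gathered by a private stochastic bandit algorithm. Their proof,
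like the related proofs in adaptive data analysis, bounds an expectation one
observation at a time. In this paper we instead write down the
\emph{distribution} of a typical gathered reward. Its density is a function of
one real variable, and the constant $e^\epsilon-1+T\delta$ turns out to bound
the width of its range.

\subsection{Our Results}
\begin{enumerate}
\item We prove the theorem of Neel and Roth for all $\epsilon$ and $\delta$,
for both signs of the bias, and with their constant, including the factor
$\mu$ (Section~\ref{sec:main}). The only tools are the definition of privacy
and the law of total probability.
\item From the same density we read off a sharper bound, which applies to any
integrable function of the rewards and allows for arms that are never pulled
(Section~\ref{sec:more}). This is not needed for the main theorem.
\end{enumerate}
The results of \cite{NR} on regret, contextual bandits and $p$-values are
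separate statements, and we do not revisit them.

\subsection{Related Work}
Two lines of work are relevant. The first concerns bias in bandits, and the
closest paper is \cite{NR} itself. There the sample mean is written as a sum
of rewards with random weights. Closure under post-processing and a lemma on
expectations of private outputs show that a weight's conditional mean depends
little on the corresponding reward. A comparison reward is then chosen for
each round in order to remove the conditioning. This gives the lower bound,
and a symmetric argument gives the upper bound. Their conditional mean weights
are exactly the summands of our density. Our change is to evaluate them all at
a common reward value and add them up \emph{first}. The sum has a known
average, so the comparison rewards and the second argument are no longer
needed. Without privacy, Shin, Ramdas and Rinaldo~\cite{SRR} study the
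expected empirical distribution of an arm and determine the sign of its bias
under monotonicity assumptions. Wang, Chen and Lu~\cite{WCL} find the
leading-order bias of stable index algorithms.

The second line derives generalization from privacy, following Dwork et
al.~\cite{DFHPRR} and an observation attributed to McSherry. Nissim and
Stemmer~\cite[Lemma~3.3]{NS} and Bassily et al.~\cite{BNSSSU} bound the bias
of a dataset selected privately from among $T$ datasets, and the expression
$e^\epsilon-1+T\delta$ already occurs in \cite{BNSSSU}. Our random round is a
private selection of this kind, and their method can be adapted to prove the
theorem. Its most compact form known to us is due to Steinke and
Ullman~\cite[Claim~2.4]{SU}, for $\delta=0$ and one sign. The method draws an
independent copy of the data, substitutes it one row at a time, and uses an
exchange identity to return to the original data. Our proof needs neither the
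copy nor the identity. Jung et al.~\cite{JLNRSS} work with the posterior
distribution of the data given the transcript. This is immediate when
$\delta=0$, but for $\delta>0$ it requires control of a set of exceptional
transcripts, a step that has no counterpart here. They also use the standard
device of viewing an empirical mean as the value of a random data point, and
they condition on that value, as we do. These arguments are all elementary;
our contribution is a route with fewer steps.

\section{Preliminaries}
\subsection{Stochastic Bandits}
We use the model of \cite{NR}. Each arm $i\in[K]$ has a reward distribution
$P_i$ on $[0,1]$ with mean $\mu_i$. A \emph{tableau} is a matrix
$D\in[0,1]^{T\times K}$. In round $s$, an algorithm $\A$ selects an arm $i_s$
using its own coins and its earlier observations, and then sees $D_{s,i_s}$.
We write $\A(D)=(i_1,\dots,i_T)$ for its \emph{action history}.

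In the stochastic setting the entries $D_{s,i}\sim P_i$ are independent of one
another and of the coins. This is the same as drawing rewards on demand,
because row $s$ is independent of everything that determines $i_s$. By
independence, conditioning on $D_{s,i}=y$ amounts to setting that entry to $y$
and drawing everything else as usual. We understand conditional probabilities
in this way, so that they are defined for every $y\in[0,1]$.

For $t\le T$, let $N_i^t$ be the number of pulls of arm $i$ in the first $t$
rounds, and let $\hat Y_i^t$ be the average reward from those pulls. For this
average to be defined, we assume that $N_i^t\ge1$ almost surely. The same
assumption is implicit in \cite{NR}, whose proof uses $\E[N_i^T/N_i^T]=1$. We
drop it in Section~\ref{sec:more}.

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS,NR}]
Let $\epsilon,\delta\ge0$. The algorithm $\A$ is
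\emph{$(\epsilon,\delta)$-differentially private} if, whenever two fixed
tableaus $D,D'$ agree outside one row,
\begin{equation}\label{eq:dp}
\Pr[\A(D)\in S]\le e^\epsilon\,\Pr[\A(D')\in S]+\delta
\qquad\text{for all } S\subseteq[K]^T.
\end{equation}
\end{definition}

\section{Privacy Flattens the Density of a Gathered Reward}\label{sec:main}

\begin{theorem}[Neel and Roth]\label{thm:main}
If $\A$ is $(\epsilon,\delta)$-differentially private, then for every arm $i$
and every $t\le T$,
\[
\bigl|\E[\hat Y_i^t-\mu_i]\bigr|\le(e^\epsilon-1+t\delta)\,\mu_i .
\]
\end{theorem}

\begin{remark}
The statement in \cite{NR} has $T\delta$ in place of $t\delta$, and follows
since $t\le T$.
\end{remark}

\begin{proof}
Write $y_s=D_{s,i}$. Draw an independent uniform $U\in(0,1]$, and let $J$ be
the round of the $\lceil UN_i^t\rceil$-th pull of arm $i$ (put $J=0$ if
$N_i^t=0$). Then $y_J$ is a uniform choice among the gathered rewards, so
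$\E[y_J]=\E[\hat Y_i^t]$. Every $y_s$ has law $P_i$, so for each Borel set $B$,
\[
\Pr[y_J\in B]=\sum_{s=1}^t\Pr[J=s,\ y_s\in B]=\int_B g\,dP_i,
\qquad\text{where}\quad
g(y)=\sum_{s=1}^t\Pr[J=s\mid y_s=y].
\]

For fixed $U$, the event $J=s$ is a set of action histories. Apply
\eqref{eq:dp} to this set and to two tableaus that have $y_s=y$ and $y_s=y'$
respectively and agree elsewhere. Averaging over $U$ and the other entries,
and summing over $s$, gives
\begin{equation}\label{eq:flat}
g(y)\le e^\epsilon g(y')+t\delta\qquad\text{for all } y,y'\in[0,1].
\end{equation}

Thus $g$ takes its values in $[m,\ e^\epsilon m+t\delta]$, where $m=\inf g$.
This interval also contains the average $\int g\,dP_i=1$. In particular
$m\le1$, so the length of the interval, and with it $|g-1|$, is at most
$e^\epsilon-1+t\delta$. Therefore
\[
\bigl|\E[\hat Y_i^t]-\mu_i\bigr|
=\Bigl|\int y\,\bigl(g(y)-1\bigr)\,dP_i(y)\Bigr|
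\le(e^\epsilon-1+t\delta)\,\mu_i. \qedhere
\]
\end{proof}

\section{A Flat Density Controls Arbitrary Averages}\label{sec:more}
The density $g$ does not depend on which function of the rewards we average,
so it controls all such averages together. We now also allow $N_i^t=0$. For a
$P_i$-integrable function $\phi$, let $\bar\phi=\int\phi\,dP_i$ and
\[
\mathrm{Err}(\phi)=\frac1{N_i^t}\sum_{s\le t:\ i_s=i}
\bigl(\phi(D_{s,i})-\bar\phi\bigr),
\]
with $\mathrm{Err}(\phi)=0$ when the arm has not been pulled.

\begin{corollary}\label{cor:all}
Let $\A$ be $(\epsilon,\delta)$-differentially private, and put
$c=(e^\epsilon-1)\Pr[N_i^t\ge1]+t\delta$. Then
\[
\bigl|\E[\mathrm{Err}(\phi)]\bigr|\le\frac c2\int|\phi-\bar\phi|\,dP_i .
\]
For the sample mean, $\phi(y)=y$, the right side is at most
$c\,\mu_i(1-\mu_i)$.
\end{corollary}

\begin{remark}
For a fixed dataset, Feldman and Steinke~\cite{FS} give generalization bounds
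that likewise scale with the spread of the query.
\end{remark}

\begin{proof}
Define $J$, $g$ and $m$ as before. The derivation of \eqref{eq:flat} is
unchanged, and total probability now gives
\[
\int g\,dP_i=\Pr[N_i^t\ge1],
\qquad
\E[\mathrm{Err}(\phi)]=\int(\phi-\bar\phi)\,g\,dP_i .
\]
The first identity gives $m\le\Pr[N_i^t\ge1]$, so $g$ takes its values in an
interval of length at most $c$. Since $\phi-\bar\phi$ integrates to zero, we
may subtract the midpoint of that interval from $g$ in the second identity.
What remains of $g$ has absolute value at most $c/2$, which proves the bound.
Finally, for $y\in[0,1]$,
\[
|y-\mu_i|=|y(1-\mu_i)-(1-y)\mu_i|\le y(1-\mu_i)+(1-y)\mu_i,
\]
and the right side integrates to $2\mu_i(1-\mu_i)$.
\end{proof}

\end{document}
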